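\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Dependent Compressors Also Save Communication in Distributed Optimization: What Is Independence Worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Huang and Yuan showed that unbiased compressors can cut the total communication of distributed convex optimization by a factor $\sqrt{\min\{n,\kappa\}}$ if they are independent across workers, and that linear-spanning algorithms have no guaranteed gain otherwise. Here $n$ is the number of workers and $\kappa$ is the condition number. This paper asks what independence is worth to an algorithm that may leave the linear span.

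The answer is governed by the message size $m$. We consider black-box $\delta$-contractive compressors on $\RR^d$ that may be biased and arbitrarily dependent across workers and rounds. Scaled $\omega$-unbiased compressors are the case $\delta=1/(1+\omega)$. We give an algorithm that reaches a small error $\epsilon$ in
\[
\cO\left(\frac{\sqrt\kappa}{\delta\,\min\{d/m,\sqrt n,\sqrt\kappa\}}\,\ln\frac1\epsilon\right)
\]
rounds. The best previous guarantee for such compressors is $\tilde\cO(\delta^{-1}\sqrt\kappa\ln(1/\epsilon))$. In particular, every compressor whose size is of the smallest order allowed by its distortion yields the full saving, with neither independence nor unbiasedness. A lower bound without any span assumption shows that the term $d/m$ cannot be improved. We also obtain the corresponding speedups for generally-convex and non-convex functions.
\end{abstract}

\section{Introduction}
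Compression shortens the messages that workers send to a server, but the distortion it creates must be repaid in extra rounds. He, Huang and Yuan \cite{HHY} settled this account for $\omega$-unbiased compressors and linear-spanning algorithms. If the compressors may be dependent, the number of rounds grows by the factor $1+\omega$, which cancels the largest possible reduction in message length. If they are independent, a factor $\min\{1+\omega,\sqrt n,\sqrt\kappa\}$ of these rounds is recovered. Biased contractive compressors face the same obstruction as dependent unbiased ones \cite{HHCYY,HCYY}.

The negative half of this dichotomy multiplies two separate lower bounds, one on the length of a message and one on the number of rounds. Short messages enter it only as a lower price per round. Yet a compressor with short messages is also constrained in the errors it can make, and an algorithm might exploit this. Our first question is therefore:
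\begin{center}
\textit{Q1. Can an algorithm obtain the benefit of independence from short messages alone,\\ knowing nothing about how the compressors are coupled?}
\end{center}

An obvious attempt is to let each worker rotate its input at random. This repairs random sparsification with a shared seed, but it cannot repair everything. If all compressors output zero at the same random times, no preprocessing makes them independent. This leads to a second question:
\begin{center}
\textit{Q2. How much of the cost of dependence can no algorithm remove?}
\end{center}

One number answers both questions. For $\delta$-contractive compressors of size $m$, define the \emph{slack}
\begin{equation}\label{eq:slack}
\rho:=\frac{m}{\delta d},\qquad\text{that is,}\quad \rho=\frac{(1+\omega)m}{d}\ \text{ in the unbiased case.}
\end{equation}
It is the factor by which the messages exceed the minimum size given by the uncertainty principle of \cite{SSR}; see also \cite[Proposition 1]{HHY}. We show that dependence and bias together change the rate for independent unbiased compressors in one place: the term $\sqrt\kappa$ becomes $\rho\sqrt\kappa$. This change is unavoidable. The cost formula of \cite{HHY} charges each compressor as if $\rho=\Theta(1)$, and for compressors that attain this cost, dependence turns out to be free.

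\subsection{Contributions}
\begin{itemize}
\item We prove that, after a private random rotation, the only coordinated error of a compressor is a scalar gain, and that the message size limits the fluctuation of this gain (Lemma~\ref{lem:round}).
\item We design RGF (rotation with gain feedback), which corrects the gains using only the compressed messages. It improves the best known rates for general contractive or dependent unbiased compressors by the factor $\min\{d/m,\sqrt n,\sqrt\kappa\}$, with no logarithmic overhead (Theorem~\ref{thm:upper}). A variant covers non-convex functions (Theorem~\ref{thm:nc}).
\item We prove that $\Omega(\rho\sqrt\kappa\ln(1/\epsilon))$ rounds are necessary in high dimension, even for unbiased compressors and algorithms outside the span class (Theorem~\ref{thm:lower}). This determines the minimax complexity when $d/m\le\sqrt{\min\{n,\kappa\}}$. For larger $d/m$, RGF has the rate that \cite{HHY} obtains under independence.
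\end{itemize}
Table~\ref{tab} compares these results with earlier ones.

\begin{table}[t]
\centering\small
\caption{Rounds per factor $\ln(1/\epsilon)$ for strongly-convex functions. For unbiased compressors, $\delta=1/(1+\omega)$. The slack $\rho$ is defined in \eqref{eq:slack}.}\label{tab}
\begin{tabular}{lll}
\toprule
\textbf{Result}&\textbf{Compressors}&\textbf{Rounds}\\\midrule
Lower bound, span class \cite{HHCYY}&unbiased, dependent&$\Omega(\sqrt\kappa/\delta)$\\
\textbf{Lower bound, no span (Thm.~\ref{thm:lower})}&unbiased, dependent, size $m$&$\Omega(\rho\sqrt\kappa)$\\\midrule
EF21 \cite{EF21}&contractive, dependent&$\cO(\kappa/\delta)$\\
NEOLITHIC \cite{HHCYY}&contractive, dependent&$\tilde\cO(\sqrt\kappa/\delta)$\\
ADIANA \cite{ADIANA,HHY}&unbiased, independent&$\cO\big(\frac1\delta+\frac{\sqrt\kappa}{\delta\sqrt n}+\sqrt\kappa\big)$\\[1mm]
\textbf{RGF (Thm.~\ref{thm:upper})}&contractive, dependent, size $m$&$\cO\big(\frac1\delta+\frac{\sqrt\kappa}{\delta\sqrt n}+\rho\sqrt\kappa\big)$\\
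\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
\noindent\textbf{Rates that improve with the number of workers.}
DIANA \cite{DIANA}, ADIANA \cite{ADIANA}, MARINA \cite{MARINA} and DASHA \cite{DASHA} rely on independent unbiased compressors. Permutation compressors \cite{PermK} use a coupling chosen by the designer. EF-BV \cite{EFBV} allows bias and profits from $n$ when the average of the compressors has small variance. The construction of \cite{HR} removes bias by adding a second, unbiased compressor. For general contractive compressors, the factor $1/\delta$ in the known rates does not decrease with $n$ \cite{EF21,HCYY,HHCYY,GRRS}.

\noindent\textbf{Random rotations.}
Rotating before quantizing goes back at least to \cite{Suresh}. The closest work to ours is DRIVE and EDEN \cite{DRIVE,EDEN}. These methods rotate privately, apply a specific quantizer, and send an extra scale factor that makes the result unbiased. Our symmetry argument in Lemma~\ref{lem:round} is theirs. Their rescaling also works for other compressors whose output is reliably correlated with the input, such as Top-$s$, and can then be combined with ADIANA. It fails for the general classes of \cite{HHY,HHCYY}, where quality is guaranteed only on average and the output may vanish in most rounds. The guarantee for these classes, and its sharp dependence on $m$, are the new results here.

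\noindent\textbf{Algorithmic ingredients.}
RGF borrows the shifts of \cite{DIANA,EF21}, a recursive estimator in the style of \cite{DASHA}, and second-order noise shaping from $\Sigma\Delta$ quantization \cite{DD}. It accelerates through optimistic online-to-batch conversion \cite{Cutkosky,Joulani} with a Katyusha-type anchor \cite{Katyusha}, and restarts with the regularization schedule of \cite{AH}.

\noindent\textbf{Lower bounds.}
Arjevani and Shamir \cite{AS} split a chain function between two machines under a structural assumption on the algorithm. Woodworth and Srebro \cite{WS} add a dead zone to each link to handle randomized algorithms. We combine these devices with the standard round lower bound for pointer chasing \cite{NW,KNTZ}.

\section{Problem setup}
Worker $i$ holds $f_i:\RR^d\to\RR$, and the goal is to minimize $f=\frac1n\sum_{i=1}^nf_i$ starting from $x^0$. A bold letter denotes a tuple $\bv=(v_1,\dots,v_n)$ with one vector per worker, and the plain letter $v$ denotes its average. We set $\|\bv\|^2=\frac1n\sum_i\|v_i\|^2$, so that $\|v\|\le\|\bv\|$. We write $\nabla\bff(x)=(\nabla f_i(x))_{i=1}^n$.

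\subsection{Function class}
\begin{assumption}[\sc Convex and smooth functions]\label{as:f}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\mu\ge0$ and $\kappa:=L/\mu$. Some minimizer $x^\star$ of $f$ satisfies $\|x^0-x^\star\|^2\le\Delta$, and $\|\nabla\bff(x^0)\|^2\le L^2\Delta$. We write $f^\star=f(x^\star)$.
\end{assumption}
The bound on the initial gradients only simplifies the statements; see Remark~\ref{rem:start}.

\subsection{Compressor class}
In each round a tuple of measurable maps $C_1,\dots,C_n:\RR^d\to\RR^d$ is drawn. Its joint law is unknown to the algorithm and may depend on the whole history. Given the history, the maps are independent of the random numbers that the algorithm draws in that round.

\begin{assumption}[\sc Contractive compressor]\label{as:c}
There is $\delta\in(0,1]$ such that, conditionally on the history, $\EE\|C_i(x)-x\|^2\le(1-\delta)\|x\|^2$ for all $i$ and $x$.
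\end{assumption}
A compressor is $\omega$-unbiased if $\EE C(x)=x$ and $\EE\|C(x)-x\|^2\le\omega\|x\|^2$. Dividing its output by $1+\omega$ gives Assumption~\ref{as:c} with $\delta=1/(1+\omega)$.

\begin{assumption}[\sc Message size]\label{as:m}
The range of each realization of $C_i$ lies in a union of at most $2^b$ linear subspaces of dimension at most $s$, where $b+s\le m$. The subspaces may depend on the realization. We take $1\le m\le d$ and $m\ge\log_2(1/(\delta d))$.
\end{assumption}
In other words, a message consists of $b$ bits and $s$ real coefficients. The last condition is vacuous when $\delta\ge1/d$.

Random-$s$ sparsification has $m=s$ and $\rho=1$, however the seeds are shared. Top-$s$ has $\rho=\cO(\ln(ed/s))$. If a compressor is followed by a link that works with probability $p$, with failures correlated across workers in any way, its slack is multiplied by $1/p$.

\subsection{Algorithm class and cost}
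Algorithms are centralized and synchronous, and the downlink is uncompressed and free. In each round, worker $i$ chooses one vector, applies $C_i$, and sees the result. The server receives this result, unless the worker \emph{withholds} it, in which case the server receives $0$. Nothing else reaches the server, which produces the output $\hat x$. We impose no span condition. Withholding is a technical convenience; see Remark~\ref{rem:withhold}.

As in \cite{HHY}, we analyze exact arithmetic and charge a constant number of bits per real number. The total communication cost (TCC) of a worker over $T$ rounds is thus $\Theta(mT)$, against $\Theta(dT)$ without compression.

\section{Dependent compression saves communication}
\subsection{Why short messages help}
Let worker $i$ draw a Haar-distributed orthogonal matrix $U_i$, known to the server, and feed $U_iv_i$ to its compressor. The decoded vector $c_i=U_i^\top C_i(U_iv_i)$ is a multiple of $v_i$ plus an orthogonal part. By symmetry, the orthogonal parts of different workers are uncorrelated. Dependence and bias can therefore act only through the multiples of $v_i$, which we call \emph{gains}.

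A message of size $m$ can rarely have squared cosine much above $m/d$ with a random direction. The server can thus amplify $c_i$ by about $d/m$ without overshooting $v_i$, and the worker can resend the fraction of $v_i$ that is still missing. Ordinary error feedback would also resend the orthogonal error, which is too large to amplify. We let it cancel across workers instead.

Fix the amplification and the block length
\begin{equation}\label{eq:K}
K:=\max\Big\{1,\min\Big\{\frac d{32m},\sqrt n\Big\}\Big\},\qquad R:=\Big\lceil\frac{64}{K\delta}\Big\rceil .
\end{equation}
One \emph{gain-feedback round} on input $\bv$ uses fresh independent matrices $U_i$ and proceeds as follows.
\begin{enumerate}
\item Worker $i$ withholds its message if $\langle c_i,v_i\rangle^2>\|c_i\|^2\|v_i\|^2/K$.
\item The server sets $y_i=\frac K4c_i$, or $y_i=0$ if the message was withheld.
\item Worker $i$ writes $y_i=a_iv_i+\xi_i$ with $\xi_i\perp v_i$ and keeps the residual $v_i^+=(1-a_i)v_i$.
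\end{enumerate}

\begin{lemma}\label{lem:round}
Under Assumptions \ref{as:c} and \ref{as:m}, conditionally on the history,
\[
\EE\|v_i^+\|^2\le\Big(1-\frac{K\delta}{16}\Big)\|v_i\|^2,\qquad
\EE\|\xi_i\|^2\le K\big(\|v_i\|^2-\EE\|v_i^+\|^2\big).
\]
Moreover, $\EE\xi_i=0$ and $\EE\langle\xi_i,\xi_j\rangle=0$ for $i\ne j$. Each message is withheld with probability at most $e^{-d/(5K)}$.
\end{lemma}

The first inequality forces $K\delta\le16$. Hence
\begin{equation}\label{eq:R}
R=\cO\Big(\frac1{K\delta}\Big)=\cO\Big(\rho+\frac1{\delta\sqrt n}\Big).
\end{equation}
We use two subroutines.
\begin{itemize}
\item $\textsc{Transmit}(\bv)$ runs $R$ gain-feedback rounds, each on the residuals of the previous one. The server obtains $\hat v$, the sum over these rounds of $\frac1n\sum_iy_i$. The workers keep the final residuals $\bD$.
\item $\textsc{Refresh}(\bh,\mathbf g,r)$ repeats $h_i\leftarrow h_i+C_i(g_i-h_i)$ for $r$ rounds, on both the workers and the server. It multiplies $\EE\|\bh-\mathbf g\|^2$ by at most $e^{-\delta r}$.
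\end{itemize}

\begin{lemma}\label{lem:transmit}
The outputs of $\textsc{Transmit}(\bv)$ satisfy $\hat v=v-D+\zeta$, where, conditionally on the history before the call,
\[
\EE\|\bD\|^2\le\|\bv\|^2/36,\qquad\EE\zeta=0,\qquad\EE\|\zeta\|^2\le\|\bv\|^2/K.
\]
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:channel}.

\subsection{RGF: rotation with gain feedback}
The residual $D$ is a constant fraction of the input and does not average out over workers. Making it negligible by repetition would cost a logarithmic factor. We instead filter the gradients, so that the transmitted vectors are small, and shape the residuals so that they telescope.

Fix $\beta\in(0,1]$ and $q=1-\beta$. Given local gradients $\bG_t$ and shifts $\bh_{t-1}$, the \emph{tracker} updates the server's estimate $\hat G_t$ of $G_t$ by
\begin{equation}\label{eq:tracker}
\begin{aligned}
\bu_t&=\bG_t-q\bG_{t-1}-\beta\bh_{t-1},&\qquad \bv_t&=\bu_t+(1+q)\bD_{t-1}-q\bD_{t-2},\\
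(\hat v_t,\bD_t)&=\textsc{Transmit}(\bv_t),& \hat G_t&=q\hat G_{t-1}+\beta h_{t-1}+\hat v_t .
\end{aligned}
\end{equation}
Here the subscript $t$ is the iteration. The tracker starts from $\bG_0:=\bh_0$, $\hat G_0:=h_0$ and $\bD_0=\bD_{-1}=0$. Algorithm~\ref{alg} places it inside an accelerated method.

\begin{algorithm}[t]
\caption{One epoch of RGF}\label{alg}
\KwIn{functions $F_1,\dots,F_n$, strong convexity parameter $\lambda>0$, point $x_0$, shifts $\bh_0$.}
Set $\alpha=1/K$, $\beta=\sqrt\alpha$, $\theta=\frac1{40}\sqrt{\lambda/L}$, $\gamma=1/(1600L\theta)$, $T=\lceil24/\theta\rceil$\;
Set $\bar x_0=x_0$, $\bar\bG_0=\nabla\bF(x_0)$, $A_0=B_0=0$, and start the tracker\;
\For{$t=1,\dots,T$}{
\textbf{Server:} $z_t=x_0-\gamma(A_{t-1}+qB_{t-1}+2\hat G_{t-1})$\;
\quad $x_t=(x_{t-1}+\alpha\bar x_{t-1}+\theta z_t)/(1+\alpha+\theta)$ and $\bar x_t=(1-\alpha)\bar x_{t-1}+\alpha x_t$; broadcast $x_t$\;
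\textbf{Workers:} $\bG_t=\nabla\bF(x_t)$ and $\bar\bG_t=(1-\alpha)\bar\bG_{t-1}+\alpha\bG_t$\;
\textbf{All:} compute $\hat G_t$ by \eqref{eq:tracker}, then $\bh_t=\textsc{Refresh}(\bh_{t-1},\bar\bG_t,R)$\;
\textbf{Server:} $A_t=A_{t-1}+\hat G_t$ and $B_t=qB_{t-1}+\hat G_t$\;
}
\KwOut{$\frac1T\sum_{t=1}^Tx_t$.}
\end{algorithm}

RGF starts from $x^{(0)}=x^0$ and $\bh^{(0)}=0$, and performs $\lceil\log_2(L\Delta/\epsilon)\rceil$ stages. Stage $j=0,1,\dots$ sets $\sigma_j=2^{-j}L/4$ and runs Algorithm~\ref{alg} with
\[
F_i=f_i+\tfrac{\sigma_j}2\|\cdot-x^0\|^2,\quad\lambda=\mu+\sigma_j,\quad x_0=x^{(j)},\quad\bh_0=\big(h^{(j)}_i+\sigma_j(x^{(j)}-x^0)\big)_{i=1}^n .
\]
It calls the output $x^{(j+1)}$ and sets $\bh^{(j+1)}=\textsc{Refresh}(\bh^{(j)},\nabla\bff(x^{(j+1)}),\lceil4/\delta\rceil)$. The output of the last stage is $\hat x$.

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{as:f}--\ref{as:m} hold and let $0<\epsilon\le L\Delta/2$. Then RGF achieves $\EE f(\hat x)-f^\star\le\epsilon$ within the following numbers of rounds. The proof is in Appendix~\ref{app:upper}.
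\begin{itemize}
\item \textbf{Strongly-convex:}
$\displaystyle\cO\left(\frac1\delta\ln\frac{L\Delta}\epsilon+\Big(\rho+\frac1{\delta\sqrt n}\Big)\sqrt\kappa\,\ln\Big(e+\frac{\mu\Delta}\epsilon\Big)\right)$.
\item \textbf{Generally-convex:}
$\displaystyle\cO\left(\frac1\delta\ln\frac{L\Delta}\epsilon+\Big(\rho+\frac1{\delta\sqrt n}\Big)\sqrt{\frac{L\Delta}\epsilon}\right)$.
\end{itemize}
\end{theorem}

\noindent\textbf{Total communication cost.}
Let $\mu>0$ and $\epsilon\le\mu\Delta/(2\kappa)$, so that the two logarithms have the same order. Compare the TCC with the bound $\cO(d\sqrt\kappa\ln(\mu\Delta/\epsilon))$ of uncompressed accelerated gradient descent. The guaranteed saving is of order
\begin{equation}\label{eq:saving}
\frac{\min\{d/m,\sqrt n,\sqrt\kappa\}}\rho\quad\text{for RGF},\qquad
\frac{\min\{\rho d/m,\sqrt n,\sqrt\kappa\}}\rho\quad\text{for ADIANA under independence}.
\end{equation}
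The two agree if $\rho=\Theta(1)$, and also if $d/m\ge\sqrt{\min\{n,\kappa\}}$. When both conditions hold, the saving is the full $\sqrt{\min\{n,\kappa\}}$, whatever the dependence or bias.

\noindent\textbf{Consistency with prior works.}
Theorem~\ref{thm:upper} does not contradict \cite[Theorem 1]{HHY} or the lower bounds of \cite{HHCYY}, because a rotated gradient lies outside the span that those results allow. It shows that they do not extend to general algorithms once $m\ll d$. For $m=d$ it gives the familiar rate $\sqrt\kappa/\delta$.

\begin{remark}\label{rem:withhold}
By Lemma~\ref{lem:round}, a run of $T$ rounds withholds a message with probability at most $nTe^{-d/(5\sqrt n)}$. So the version of RGF that never withholds satisfies $f(\hat x)-f^\star\le10\epsilon$ with probability at least $0.9-nTe^{-d/(5\sqrt n)}$.
\end{remark}

\begin{remark}\label{rem:start}
Suppose only that $\|\nabla\bff(x^0)\|^2\le\Gamma$ with $\Gamma>L^2\Delta$. Computing $\bh^{(0)}$ by $\lceil\delta^{-1}\ln(\Gamma/(L^2\Delta))\rceil$ rounds of \textsc{Refresh} leaves the rest of the proof unchanged.
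\end{remark}

\subsection{Non-convex functions}
The tracker does not use convexity. With plain gradient steps it gives the following result, proved in Appendix~\ref{app:nc}.

\begin{theorem}\label{thm:nc}
Let each $f_i$ be $L$-smooth, with $f(x^0)-\inf f\le\Delta_f$ and $\|\nabla\bff(x^0)\|^2\le2L\Delta_f$. Under Assumptions \ref{as:c} and \ref{as:m}, for $0<\epsilon\le L\Delta_f$, one can find $\hat x$ with $\EE\|\nabla f(\hat x)\|^2\le\epsilon$ in
$\cO\big((\rho+\frac1{\delta\sqrt n})\frac{L\Delta_f}\epsilon\big)$ rounds.
\end{theorem}
This improves the rate $\cO(L\Delta_f/(\delta\epsilon))$ of EF21 by the factor $\min\{d/m,\sqrt n\}$. For $\rho=\Theta(1)$ it is the rate that MARINA and DASHA obtain from independent unbiased compressors.

\section{The slack is the price of dependence}
We now show that no algorithm avoids the term $\rho\sqrt\kappa$. Some restriction is needed, since a worker that knows $f_i$ completely could encode it in one exact real number. Call an algorithm \emph{$Q$-bounded}, for an integer $Q\ge1$, if one of the following holds.
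\begin{enumerate}
\item[(a)] Each worker accesses $f_i$ through at most $Q$ evaluations of its value and gradient. Query points and arithmetic are unrestricted.
\item[(b)] Each worker knows $f_i$ completely, but the inputs of its compressor come from a fixed set of $2^{Qd}$ vectors, such as the vectors with $Q$-bit entries.
\end{enumerate}
RGF satisfies (a) with $Q$ depending only on $\kappa$ and $L\Delta/\epsilon$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $n\ge2$, let $m\le d$ be a positive integer, and let $\rho=(1+\omega)m/d\ge1$. There are $\omega$-unbiased compressors, each realization of which has its range in one subspace of dimension $m$, such that every randomized $Q$-bounded algorithm guaranteeing $\EE f(\hat x)-f^\star\le\epsilon$ under Assumption~\ref{as:f} needs the following numbers of rounds. The proof is in Appendix~\ref{app:lower}.
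\begin{itemize}
\item \textbf{Strongly-convex:} $\Omega(\rho\sqrt\kappa\ln(\mu\Delta/\epsilon))$, provided that $\kappa\ge64$, $\epsilon\le c\mu\Delta$ and $d\ge C\kappa^{3/2}\ln(\mu\Delta/\epsilon)\ln(nQd)$.
\item \textbf{Generally-convex:} $\Omega(\rho\sqrt{L\Delta/\epsilon})$, provided that $\epsilon\le cL\Delta/64$ and $d\ge C(L\Delta/\epsilon)^{3/2}\ln(nQd)$.
\end{itemize}
\end{theorem}

\noindent\textbf{Tightness.}
Suppose the conditions of the strongly-convex case hold, $\epsilon\le c\mu\Delta/\kappa$, and $d/m\le\sqrt{\min\{n,\kappa\}}$. Theorems \ref{thm:upper} and \ref{thm:lower} then give the minimax complexity
\[
\Theta\big(\rho\sqrt\kappa\ln(\mu\Delta/\epsilon)\big)
\]
for both the unbiased and the contractive class, so the first saving in \eqref{eq:saving} is optimal. If also $1+\omega\le\sqrt{\min\{n,\kappa\}}$, independent unbiased compressors need only $\cO(\sqrt\kappa\ln(\mu\Delta/\epsilon))$ rounds \cite{HHY}. In this regime, independence is worth a factor $\rho$.

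When $d/m>\sqrt{\min\{n,\kappa\}}$, the dominant terms in Theorem~\ref{thm:upper} are those of the independent case. They are shown to be necessary for linear-spanning algorithms in \cite{HHY}. We do not prove that they are necessary outside that class.

\section{Conclusion}
The saving attributed to independent unbiased compression is available from any compressor that uses its messages efficiently. Dependence and bias cost a term $\rho\sqrt\kappa$ in the rate, and no algorithm can avoid this term. Our results concern communication only. RGF uses dense random rotations, and we have not tested it numerically. It remains open whether fast structured rotations give the same guarantee against arbitrary compressors.

\appendix

\section{Proofs of Lemmas \ref{lem:round} and \ref{lem:transmit}}\label{app:channel}
\begin{proof}[Proof of Lemma~\ref{lem:round}]
Condition on the history and drop the index $i$. If $v=0$, then $c=0$ almost surely and we take $v^+=\xi=0$. Otherwise we may assume $\|v\|=1$, because the map $x\mapsto C(\|v\|x)/\|v\|$ also satisfies both assumptions. Put $g=\langle c,v\rangle$ and $\sigma^2=\EE\|c\|^2<\infty$. Since $U$ is independent of $C$, Assumption~\ref{as:c} gives
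\begin{equation}\label{eq:gain}
2\,\EE g\ge\delta+\sigma^2 .
\end{equation}

\noindent(Step 1.) We bound the effect of the event $\cE$ that the message is withheld. If $K=1$, this event is empty. Otherwise $w:=d/K\ge32m$. Given $C$, let $W=d\max_V\|P_VUv\|^2$, where $V$ ranges over the subspaces in Assumption~\ref{as:m} and $P_V$ is the orthogonal projection. Then $g^2\le\|c\|^2W/d$, so $\cE\subseteq\{W>w\}$.

A standard Gaussian vector is a uniform unit vector times an independent radius of mean square $d$. By Jensen's inequality,
\[
\EE\exp(d\|P_VUv\|^2/4)\le\EE\exp(\chi^2_s/4)=2^{s/2}.
\]
Hence $\EE e^{W/4}\le2^m$ and $\Pr(\cE)\le2^me^{-w/4}\le e^{-w/5}$. Since $xe^{-x/4}$ decreases for $x\ge4$,
\[
\EE[W1_{W>w}]\le we^{-w/4}2^m\le32m\,e^{-8m}2^m\le2^{-m}/4\le\delta d/4 .
\]
The Cauchy--Schwarz inequality now gives $\EE[|g|1_\cE]\le\sigma\sqrt\delta/2\le(\delta+\sigma^2)/4$.

\noindent(Step 2.) We have $a=\frac K4g1_{\cE^c}$. By \eqref{eq:gain} and Step 1, $\EE a\ge K(\delta+\sigma^2)/16$. On $\cE^c$ we have $g^2\le\|c\|^2/K$, so $\EE a^2\le K\sigma^2/16\le\EE a$. Therefore
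\[
1-\EE(1-a)^2\ge\EE a\ge\frac{K\delta}{16},\qquad
\EE\|\xi\|^2\le\frac{K^2\sigma^2}{16}\le K\,\EE a\le K\big(1-\EE(1-a)^2\big).
\]

\noindent(Step 3.) Condition also on $C_1,\dots,C_n$. The vectors $\xi_i$ are then independent, since $\xi_i$ is a function of $U_i$. The orthogonal matrix $O=2vv^\top-I$ fixes $v$, and $UO$ has the same law as $U$. Replacing $U$ by $UO$ turns $c$ into $Oc$, which preserves $\cE$ and negates $\xi$. So each $\xi_i$ has conditional mean zero, and the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:transmit}]
In each round $y_i=v_i-v_i^++\xi_i$. Summing gives $\hat v=v-D+\zeta$, where $n\zeta$ is the sum of all $\xi_i$ over workers and rounds. By Lemma~\ref{lem:round}, $\EE\|\bD\|^2\le e^{-4}\|\bv\|^2\le\|\bv\|^2/36$.

The summands of $n\zeta$ have mean zero and are pairwise uncorrelated, both within a round and across rounds. For worker $i$, their variance bounds telescope to at most $K\|v_i\|^2$. Hence $\EE\|\zeta\|^2\le\frac Kn\|\bv\|^2\le\|\bv\|^2/K$, because $K^2\le n$.
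\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
For a sequence of random vectors or tuples, write $\tn{a_t}^2=\sum_{t=1}^T\EE\|a_t\|^2$. This defines a norm. All second moments below are finite, by induction on $t$. We first analyze the tracker, then one epoch, and finally the restarts.

\begin{lemma}\label{lem:tracker}
In \eqref{eq:tracker}, let $\zeta_t$ be the noise of the $t$-th call of \textsc{Transmit}, and define $e_0=0$ and $e_t=qe_{t-1}+\zeta_t$. Then, for $t\ge0$,
\begin{equation}\label{eq:id}
\hat G_t=G_t+D_{t-1}-D_t+e_t .
\end{equation}
Moreover, $\tn{D_t}\le\frac13\tn{\bu_t}$, $\ \tn{\zeta_t}^2\le\frac4K\tn{\bu_t}^2$, and $\tn{e_t}^2\le\tn{\zeta_t}^2/\beta$.
\end{lemma}
\begin{proof}
Identity \eqref{eq:id} holds at $t=0$. It follows for all $t$ from
\begin{align*}
\hat G_t-G_t&=q(\hat G_{t-1}-G_{t-1})+\hat v_t-u_t,\\
\hat v_t-u_t&=(D_{t-1}-D_t)-q(D_{t-2}-D_{t-1})+\zeta_t .
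\end{align*}
By Lemma~\ref{lem:transmit}, $\tn{\bD_t}\le\tn{\bv_t}/6$. Also $\tn{\bv_t}\le\tn{\bu_t}+3\tn{\bD_t}$. Thus $\tn{\bv_t}\le2\tn{\bu_t}$, which gives the bounds on $D_t$ and $\zeta_t$. Finally, $\EE\|e_t\|^2=q^2\EE\|e_{t-1}\|^2+\EE\|\zeta_t\|^2$. Sum over $t$ and use $1-q^2\ge\beta$.
\end{proof}

Now consider Algorithm~\ref{alg} with fixed inputs. Assume that each $F_i$ is convex and $2L$-smooth, and that their average $F$ is $\lambda$-strongly convex with minimizer $x_*$. Define
\begin{gather*}
V_t=\|\nabla\bF(x_t)-\nabla\bF(x_{t-1})\|^2+\alpha\|\bG_t-\bar\bG_{t-1}\|^2,\\
H=\|\bh_0-\nabla\bF(x_0)\|^2,\qquad S=H+\sum_{t=1}^T\EE V_t .
\end{gather*}

\begin{lemma}\label{lem:regret}
It holds that $\displaystyle\sum_{t=1}^T\EE\langle G_t,z_t-x_*\rangle\le\frac{\|x_0-x_*\|^2}{2\gamma}+400\gamma S$.
\end{lemma}
\begin{proof}
(Step 1.) We bound the input of the tracker. Let $\eta_t^2=\EE\|\bh_t-\bar\bG_t\|^2$ and $w_t^2=\EE\|\bG_t-\bar\bG_{t-1}\|^2$, so that $\eta_0^2=H$. Since $e^{-\delta R}\le(1+\alpha)^{-2}$, we have $\eta_t\le(\eta_{t-1}+\alpha w_t)/(1+\alpha)$. By convexity, $(1+\alpha)\eta_t^2\le\eta_{t-1}^2+\alpha w_t^2$. Summing gives
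\[
\alpha\sum_{t=0}^{T-1}\eta_t^2\le2H+\alpha\sum_{t=1}^Tw_t^2\le2S.
\]
Recalling that $\bG_0=\bh_0$, we also have $\tn{\bG_t-\bG_{t-1}}\le\sqrt H+\sqrt{S-H}\le\sqrt{2S}$. Now write
\[
\bu_t=q(\bG_t-\bG_{t-1})+\beta(\bG_t-\bar\bG_{t-1})+\beta(\bar\bG_{t-1}-\bh_{t-1}).
\]
As $\beta^2=\alpha=1/K$, this gives $\tn{\bu_t}\le(1+2\sqrt2)\sqrt S\le4\sqrt S$. Lemma~\ref{lem:tracker} then yields
\begin{equation}\label{eq:bounds}
\tn{D_t}\le\tfrac43\sqrt S,\qquad\tn{\zeta_t}^2/\beta^2\le64S,\qquad\tn{e_t}^2/\beta\le64S .
\end{equation}

\noindent(Step 2.) Define
\[
Y_t=\frac{x_0-x_*}\gamma-A_t-D_t-\frac q\beta e_t,\qquad
P_t=q\Big(B_t+D_t-\frac{e_t}\beta\Big),\qquad
M_t=\hat G_{t-1}-\frac{1+q}2D_{t-1}.
\]
The large term $qe_t/\beta$ cancels in $Y_t-P_t$, which is the reason for including $B_t$ in the algorithm. By the definition of $z_t$ and by \eqref{eq:id},
\begin{align}
(z_t-x_*)/\gamma&=Y_{t-1}-P_{t-1}-2M_t,\label{eq:z}\\
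Y_t&=Y_{t-1}-G_t-\zeta_t/\beta,\notag\\
P_t&=q\,(P_{t-1}+G_t-\zeta_t/\beta)+\beta\cdot q\,(D_{t-1}+e_t/\beta).\notag
\end{align}
Since $q+\beta=1$, convexity of the squared norm gives
\[
\|P_t\|^2\le\|P_{t-1}+G_t-\zeta_t/\beta\|^2+2\|D_{t-1}\|^2+2\|e_t\|^2/\beta .
\]
The vectors $G_t$, $Y_{t-1}$ and $P_{t-1}$ are determined before the $t$-th call of \textsc{Transmit}, so they are uncorrelated with $\zeta_t$. Expanding the squares, we obtain
\begin{align*}
2\EE\langle G_t,Y_{t-1}\rangle&=\EE\big[\|Y_{t-1}\|^2-\|Y_t\|^2+\|G_t\|^2+\|\zeta_t\|^2/\beta^2\big],\\
-2\EE\langle G_t,P_{t-1}\rangle&\le\EE\big[\|P_{t-1}\|^2-\|P_t\|^2+\|G_t\|^2+\|\zeta_t\|^2/\beta^2+2\|D_{t-1}\|^2+2\|e_t\|^2/\beta\big].
\end{align*}

\noindent(Step 3.) Combine these relations with \eqref{eq:z} and sum over $t$. Using $P_0=0$ and $\|G_t\|^2-2\langle G_t,M_t\rangle\le\|G_t-M_t\|^2$, we get
\[
\frac1\gamma\sum_{t=1}^T\EE\langle G_t,z_t-x_*\rangle\le\frac{\|x_0-x_*\|^2}{2\gamma^2}+\frac{\tn{\zeta_t}^2}{\beta^2}+\tn{D_t}^2+\frac{\tn{e_t}^2}\beta+\tn{G_t-M_t}^2 .
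\]
By \eqref{eq:id}, $G_t-M_t=G_t-G_{t-1}-D_{t-2}+\frac{3+q}2D_{t-1}-e_{t-1}$. So \eqref{eq:bounds} gives $\tn{G_t-M_t}\le(\sqrt2+4+8)\sqrt S\le14\sqrt S$. The last four terms above therefore sum to at most $(64+2+64+196)S\le400S$.
\end{proof}

\begin{lemma}\label{lem:epoch}
The output $x_{\rm out}$ of Algorithm~\ref{alg} satisfies
\[
\EE F(x_{\rm out})-F(x_*)\le\frac{F(x_0)-F(x_*)}8+\frac H{96L}.
\]
\end{lemma}
\begin{proof}
Let $\phi_t=F(x_t)-F(x_*)$, $\bar\phi_0=\phi_0$ and $\bar\phi_t=(1-\alpha)\bar\phi_{t-1}+\alpha\phi_t$. Convexity and $2L$-smoothness of each $F_i$ give, for $0\le s<t$,
\begin{equation}\label{eq:i1}
\phi_t\le\phi_s+\langle G_t,x_t-x_s\rangle-\tfrac1{4L}\|\bG_t-\nabla\bF(x_s)\|^2 .
\end{equation}
The quantities $\bar\phi_{t-1}$, $\bar x_{t-1}$ and $\bar\bG_{t-1}$ are the same convex combination of $\phi_s$, $x_s$ and $\nabla\bF(x_s)$ over $s<t$. By Jensen's inequality,
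\begin{equation}\label{eq:i2}
\phi_t\le\bar\phi_{t-1}+\langle G_t,x_t-\bar x_{t-1}\rangle-\tfrac1{4L}\|\bG_t-\bar\bG_{t-1}\|^2 .
\end{equation}
Add \eqref{eq:i1} with $s=t-1$, $\alpha$ times \eqref{eq:i2}, and $\theta$ times $\phi_t\le\langle G_t,x_t-x_*\rangle$. The definition of $x_t$ gives
\[
(\phi_t-\phi_{t-1})+(\bar\phi_t-\bar\phi_{t-1})+\theta\phi_t\le\theta\langle G_t,z_t-x_*\rangle-\frac{V_t}{4L}.
\]
Sum over $t$ and apply Lemma~\ref{lem:regret}. Since $400\theta\gamma=1/(4L)$, the terms $V_t$ cancel. Since $\theta/\gamma=\lambda$, we are left with
\[
\theta\sum_{t=1}^T\EE\phi_t\le2\phi_0+\frac\lambda2\|x_0-x_*\|^2+\frac H{4L}\le3\phi_0+\frac H{4L}.
\]
Divide by $\theta T\ge24$ and use the convexity of $F$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\epsilon_j=2^{-j}L\Delta$ and $F^{(j)}=f+\frac{\sigma_j}2\|\cdot-x^0\|^2$. We show by induction that
\[
\EE F^{(j)}(x^{(j)})-f^\star\le\epsilon_j,\qquad\EE\|\bh^{(j)}-\nabla\bff(x^{(j)})\|^2\le L\epsilon_j .
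\]
Both bounds hold for $j=0$ by Assumption~\ref{as:f}. We have $f^\star\le\min F^{(j)}\le f^\star+\epsilon_j/8$ and $F^{(j+1)}\le F^{(j)}$. Applying Lemma~\ref{lem:epoch} conditionally on the earlier stages gives
\[
\EE F^{(j+1)}(x^{(j+1)})-f^\star\le\frac{\epsilon_j}8+\frac{\epsilon_j}{96}+\frac{\epsilon_j}8\le\epsilon_{j+1}.
\]
Next, $\|\nabla\bff(x)-\nabla\bff(x^\star)\|^2\le2L(f(x)-f^\star)$ for every $x$. Hence
\[
\EE\|\bh^{(j)}-\nabla\bff(x^{(j+1)})\|^2\le3(L\epsilon_j+2L\epsilon_j+2L\epsilon_{j+1})=12L\epsilon_j.
\]
The final \textsc{Refresh} multiplies this by at most $e^{-4}<1/24$, which completes the induction. After $J=\lceil\log_2(L\Delta/\epsilon)\rceil$ stages, the error is at most $\epsilon$.

Stage $j$ takes $2RT_j+\lceil4/\delta\rceil$ rounds, where the epoch length is $T_j=\cO(\min\{2^{j/2},\sqrt\kappa\})$. The sum $\sum_{j<J}T_j$ is $\cO(\sqrt{L\Delta/\epsilon})$. For $\mu>0$ it is also $\cO(\sqrt\kappa\ln(e+\mu\Delta/\epsilon))$. The theorem follows from \eqref{eq:R}.
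\end{proof}

\section{Proof of Theorem~\ref{thm:nc}}\label{app:nc}
Run the tracker with $\beta=1/K$, $x_0=x^0$ and $\bh_0=0$. With $\gamma=1/(10L)$, set
\[
x_t=x_{t-1}-\gamma\hat G_{t-1},\qquad\bG_t=\nabla\bff(x_t),\qquad\bh_t=\textsc{Refresh}(\bh_{t-1},\bG_t,R)\qquad(t\ge1).
\]
Let $H=\|\nabla\bff(x^0)\|^2$, $X=\tn{\bG_t-\bG_{t-1}}$ and $\Sigma=\sum_{t=0}^{T-1}\EE\|\hat G_t\|^2$. By smoothness, $X^2\le2H+2L^2\gamma^2\Sigma$.

Let $\eta_t^2=\EE\|\bh_t-\bG_t\|^2$, so that $\eta_0=0$. The refresh gives $(1+\beta)\eta_t\le\eta_{t-1}+(\EE\|\bG_t-\bG_{t-1}\|^2)^{1/2}$. Taking $\ell_2$ norms over $t$ yields $\beta\tn{\bh_t-\bG_t}\le X$. Since $\bu_t=\bG_t-\bG_{t-1}+\beta(\bG_{t-1}-\bh_{t-1})$, we get $\tn{\bu_t}\le2X$. Lemma~\ref{lem:tracker} then gives $\tn{\hat G_t-G_t}\le\frac43X+4X\le6X$. Therefore
\[
\sum_{t=0}^{T-1}\EE\|\hat G_t-\nabla f(x_t)\|^2\le H+36X^2\le73H+0.72\,\Sigma .
\]
Smoothness of $f$ also implies
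\[
\|\nabla f(x_t)\|^2\le\frac2\gamma\big(f(x_t)-f(x_{t+1})\big)-0.9\|\hat G_t\|^2+\|\hat G_t-\nabla f(x_t)\|^2 .
\]
Summing gives $\sum_{t<T}\EE\|\nabla f(x_t)\|^2\le20L\Delta_f+73H\le166L\Delta_f$. Take $T=\lceil166L\Delta_f/\epsilon\rceil$ and output a uniformly random iterate among $x_0,\dots,x_{T-1}$. This uses $2RT$ rounds, and \eqref{eq:R} completes the proof.\qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Notation in this appendix is local. We use the following standard bound for pointer chasing \cite{NW,KNTZ}, and include its proof.

Let $\pi_1,\dots,\pi_{J-1}:[N]\to[N]$ be independent uniformly random maps. Set $p_1=1$ and $p_{j+1}=\pi_j(p_j)$. One player holds the maps with odd index, and another holds those with even index. In each round both players send a message simultaneously.

\begin{lemma}\label{lem:pointer}
Consider a deterministic protocol with $s\le J-2$ rounds in which the transcript and $p_1,\dots,p_J$ together have entropy at most $B$ bits. Any function of the transcript equals $p_{s+2}$ with probability at most $1/N+s\sqrt{B/N}$.
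\end{lemma}
\begin{proof}
Let $Z_l$ consist of the messages of the first $l$ rounds and $p_1,\dots,p_{l+1}$. Let $\tau_l$ be the expected total variation distance from uniform of the law of $p_{l+2}$ given $Z_l$. Then $\tau_0=0$, and it suffices to show $\tau_l\le\tau_{l-1}+\sqrt{B/N}$.

Given $Z_{l-1}$, the players' inputs are independent, because the conditioning event is a product set. Let $Z'$ be $Z_{l-1}$ together with the $l$-th message of the owner of $\pi_{l+1}$. The rest of $Z_l$, including $p_{l+1}$, is a function of $Z_{l-1}$ and the other player's input. So $p_{l+1}$ has the same law given $Z'$ as given $Z_{l-1}$, and $\pi_{l+1}$ has the same law given $Z_l$ as given $Z'$.

Let $\Theta(p)\in[0,1]$ be the total variation distance from uniform of the law of $\pi_{l+1}(p)$ given $Z'$. By the preceding paragraph and Pinsker's inequality,
\[
\tau_l=\EE\,\Theta(p_{l+1})\le\tau_{l-1}+\frac1N\sum_p\EE\,\Theta(p)\le\tau_{l-1}+\Big(\frac1N\sum_pI(\pi_{l+1}(p);Z')\Big)^{1/2}.
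\]
The values $\pi_{l+1}(p)$ are independent, so the sum of mutual informations is at most $I(\pi_{l+1};Z')\le B$.
\end{proof}

\subsection{Strongly-convex case}
Take $x^0=0$ and set
\[
r=1-\frac4{\sqrt\kappa},\quad k=\Big\lceil\frac{\sqrt\kappa}{16}\ln\frac{\mu\Delta}{64\epsilon}\Big\rceil-1,\quad J=2k,\quad X=nQd,\quad N=X^6 .
\]
For small $c$ and large $C$, we have $k\ge2$, $k=\Theta(\sqrt\kappa\ln(\mu\Delta/\epsilon))$, $X\ge\max\{J,100\}$ and $\lfloor d/J\rfloor>4\kappa\ln N$.

\medskip\noindent(Step 1.) We construct the functions. Choose $J$ disjoint blocks of $\lfloor d/J\rfloor$ coordinates. In block $j$, fix unit vectors $w_{j,1},\dots,w_{j,N}$ whose pairwise inner products are at most $1/\sqrt\kappa$ in absolute value. They exist by Hoeffding's inequality for random sign vectors and a union bound. Write $w_j=w_{j,p_j}$.

Let $y_j>0$ be proportional to $r^j$, with $\sum_{j=1}^Jy_j^2=\Delta$. Define
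\[
\nu=\frac{\lfloor n/2\rfloor(L-\mu)}{2n}\ge\frac L8,\qquad t_j=\mu\sum_{j<l\le J}y_l\quad(0\le j\le J),\qquad c_j=y_j-y_{j+1}-\frac{t_j}\nu\quad(1\le j<J).
\]
For $j\ge1$ we have $t_j/\nu\le8y_j/(\kappa(1-r))=2y_j/\sqrt\kappa$. Hence $c_j\ge2y_j/\sqrt\kappa$. Let $\cP_1$ be the polyhedron defined by
\begin{equation}\label{eq:constraints}
\langle w_{j,p}-w_{j+1,\pi_j(p)},\,x\rangle\le c_j\qquad(p\in[N])
\end{equation}
for odd $j<J$, and let $\cP_2$ be defined in the same way for even $j<J$. For each $a\in\{1,2\}$, give $\lfloor n/2\rfloor$ workers the function
\[
\frac\mu2\|x\|^2-t_0\langle w_{1,1},x\rangle+\frac{L-\mu}2\operatorname{dist}(x,\cP_a)^2 .
\]
If $n$ is odd, the remaining worker gets only the first two terms. All these functions are $L$-smooth and $\mu$-strongly convex.

We claim that $x^\star=\sum_jy_jw_j$ minimizes $f$. Consider
\[
x'=x^\star-\sum_{j<J,\ j\text{ odd}}\frac{t_j}{2\nu}(w_j-w_{j+1}).
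\]
For odd $j$, constraint \eqref{eq:constraints} with $p=p_j$ is tight at $x'$. The coefficients of $w_j$ and $w_{j+1}$ in $x'$ lie in $[0,y_j]$. So for $p\ne p_j$, the left side of \eqref{eq:constraints} is at most $2y_j/\sqrt\kappa\le c_j$. Thus $x'\in\cP_1$, and $x^\star-x'$ is a nonnegative combination of active normals. This means that $x'$ is the projection of $x^\star$ onto $\cP_1$. The same argument applies to $\cP_2$, and therefore
\[
\nabla f(x^\star)=\mu x^\star-t_0w_1+\sum_{j=1}^{J-1}t_j(w_j-w_{j+1})=\sum_{j=1}^J(\mu y_j+t_j-t_{j-1})w_j=0 .
\]
Finally, $0\in\cP_1\cap\cP_2$, so every $\nabla f_i(0)$ equals $\nabla f(0)$, whose norm is at most $L\sqrt\Delta$. Assumption~\ref{as:f} holds.

\medskip\noindent(Step 2.) We construct the compressors. Each round is \emph{live} with probability $1/\rho$, independently of everything else. In a live round, all workers keep the same $m$ uniformly random coordinates and multiply them by $1+\omega$. In the other rounds, all outputs are zero. Each coordinate is kept with probability $m/(\rho d)=1/(1+\omega)$, so these compressors are $\omega$-unbiased.

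\medskip\noindent(Step 3.) We reduce to pointer chasing. Fix the randomness of the algorithm and of the compressors. Let each of the two players simulate the workers that hold its polyhedron. The server receives nothing in a round that is not live, so the players communicate only in live rounds.

In case (b), a player sends the compressor inputs and withholding decisions of its workers, which takes at most $2X$ bits.

In case (a), an oracle answer at $x$ is determined by the projection of $x$ onto $\cP_a$. By Carath\'eodory's theorem for cones, this point is also the projection of $x$ onto the set defined by at most $d$ of the constraints \eqref{eq:constraints}. Each constraint is named by a triple $(j,p,\pi_j(p))$. A player sends these lists for all queries made so far, padded to $X$ entries, which takes at most $3X\log_2N$ bits. The lists allow anyone to replay the workers' computations.

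In both cases, the transcript determines everything the server receives, broadcasts and outputs. Suppose there are at most $k-1$ live rounds, and fix $j\in\{k+1,\dots,J\}$. Pad the protocol with empty rounds until it has $j-2$ rounds, and apply Lemma~\ref{lem:pointer} with $B=7JX\log_2N$. Since
\[
J^2B/N\le42\log_2X/X^2\le1/16,
\]
no function of $\hat x$ equals $p_j$ with probability more than $1/2$.

\medskip\noindent(Step 4.) We bound the error. Suppose the algorithm runs for at most $\rho k/2$ rounds. By Markov's inequality, at most $k-1$ of them are live with probability at least $1/2$.

Guess $p_j$ to be the index $p$ for which $y_jw_{j,p}$ is closest to block $j$ of $\hat x$. Distinct vectors $w_{j,p}$ are at distance at least $1$. So a wrong guess means that $\hat x-x^\star$ has norm at least $y_j/2$ on block $j$. Averaging also over the maps $\pi_j$, we obtain
\[
\EE f(\hat x)-f^\star\ge\frac\mu2\cdot\frac1{16}\sum_{j>k}y_j^2=\frac{\mu\Delta}{32}\cdot\frac{r^{2k}}{1+r^{2k}}\ge\frac{\mu\Delta}{64}e^{-16k/\sqrt\kappa}>\epsilon .
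\]
Here we used $r\ge e^{-8/\sqrt\kappa}$, which holds for $\kappa\ge64$. Hence the algorithm fails for some choice of the maps, and more than $\rho k/2=\Omega(\rho\sqrt\kappa\ln(\mu\Delta/\epsilon))$ rounds are necessary.

\subsection{Generally-convex case}
Strongly-convex functions are convex, so we may apply the previous case with $\mu=\epsilon/(c\Delta)$. Then $\kappa=cL\Delta/\epsilon\ge64$, and the dimension condition holds after enlarging $C$. The resulting bound is $\Omega(\rho\sqrt{L\Delta/\epsilon})$.\qed

\end{document}
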